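# FUNCTIONAL TREATMENT RULES WITH MARGIN EXPONENT IN (1,4): THE MINIMAX EXPONENT UNDER ANGULAR REGULARITY AND A CONDITIONAL COMPUTATIONAL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Lv and Shi bounded the regret of kernel D-learning with functional predictors under margin, kurtosis, source and capacity conditions. We study how far their bound can be improved for kernels of infinite rank, capacity exponent above $1/2$ and margin exponent between one and four. When the direction of the predictor is also polynomially dominated by that of a Gaussian process, we determine the minimax regret up to logarithmic factors. Its exponent is the smaller of two explicit numbers, and for very smooth slopes it equals that of a two-dimensional problem. If continuous learning with errors is hard, the best exponent attainable in polynomial time is strictly smaller, and kernel D-learning attains it.

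*Key words and phrases.* Individualized treatment rules, functional data, margin condition, minimax lower bound, computational hardness.

## 1. Introduction

An individualized treatment rule chooses a therapy from what is observed about a patient, and the observation is often a curve or an image. Fan, Lv and Shi [9] combined D-learning [16] with the reproducing kernel method for functional regression [5], and bounded the outcome lost by the resulting rule. We ask how far that bound can be lowered, both by arbitrary methods and by efficient ones.

Let $X$ be a centered random element of $L^2(\mathcal T)$ with law $\rho_X$, $\mathbb E\|X\|^2<\infty$ and covariance operator $L_C$. The treatment $A$ is uniform on $\{-1,1\}$, and the real-valued outcome is
$$Y=\langle\mu_0,X\rangle+A\eta_0(X)+\epsilon,\qquad \eta_0=\langle\beta_0,\cdot\rangle,$$
with $X,A,\epsilon$ independent. The optimal rule is $f^*=\operatorname{sign}\eta_0$, where $\operatorname{sign}0=1$. The regret of a rule $f$ is
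$$\operatorname{Reg}(f)=\int\eta_0(f^*-f)\,d\rho_X=2\int_{\{f\ne f^*\}}|\eta_0|\,d\rho_X .$$
A *functional* will always be linear and continuous. We write $\operatorname{Reg}(\eta)$ for $\operatorname{Reg}(\operatorname{sign}\eta)$ and $\|\cdot\|_r$ for the norm of $L^r(\rho_X)$.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $H_K$ and integral operator $L_K$. From independent observations $(x_i,a_i,y_i)_{i\le n}$, kernel D-learning computes $\hat\eta=\langle\hat\beta,\cdot\rangle$ with
$$\hat\beta=\arg\min_{\beta\in H_K}\Big\{\frac1n\sum_{i=1}^n(\langle\beta,x_i\rangle-a_iy_i)^2+\lambda\|\beta\|_K^2\Big\}.\tag{1}$$
Put $T_0=L_K^{1/2}L_CL_K^{1/2}$ and $T_1=L_C^{1/2}L_KL_C^{1/2}$. Throughout the paper,
$$L_K\text{ has infinite rank},\qquad \alpha>\tfrac12,\qquad 0<\theta\le\tfrac12,\qquad 1<\gamma<4,\qquad M\ge M_0,\tag{2}$$
where $M_0\ge2$ depends only on $\alpha,\theta,\gamma$. We set $s=2\alpha\theta$. The conditions of [9], with a common constant, are as follows.

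**Assumption 1.** $\rho_X\{0<|\eta_0|\le u\}\le Mu^\gamma$ for all $u>0$.

**Assumption 2.** $\|L_C^{1/2}\mu_0\|\le M$, $\mathbb E\epsilon=0$, $\mathbb E\epsilon^4\le M$, and $\|v\|_4^4\le M\|v\|_2^4$ for every functional $v$.

**Assumption 3.** $L_C^{1/2}\beta_0=T_1^\theta g_0$ with $\|g_0\|\le M$.

**Assumption 4.** $\mathcal N(\lambda):=\operatorname{Tr}((T_0+\lambda)^{-1}T_0)\le M\lambda^{-1/(2\alpha)}$ for all $\lambda>0$.

Let $\mathcal P$ be the class of models satisfying these assumptions. For $\theta=1/2$, the regret exponent obtained in [9] is $\frac{2s}{2s+1}\cdot\frac{1+\gamma}{2+\gamma}$. Liu and Shi [13] later proved the lower bound $n^{-2s/(2s+1)}$ for squared prediction error in functional linear regression, and attained it under the fourth-moment condition when $s>1/2$. Audibert and Tsybakov [1] gave comparison inequalities in $L^r$ norms and margin-dependent lower bounds for Hölder classes. These results do not determine the minimax regret in the present model. We determine it under one more condition.

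**Assumption 5.** There is a centered Gaussian measure $\Gamma$ on $L^2(\mathcal T)$ such that $\rho_X(B)\le M\Gamma(B)^{1/M}$ for every Borel cone $B$.

A cone is a set invariant under multiplication by positive scalars, so only the direction of $X$ is restricted. The measure $\Gamma$ is unknown. The assumption holds for a Gaussian process multiplied by any positive random variable. It still holds after conditioning such a process on an eligibility criterion of probability at least $1/M$. Let $\mathcal P^\circ\subset\mathcal P$ be the subclass satisfying Assumption 5.

Define $\tau=4(1+\gamma)/(4+\gamma)$ and
$$\kappa_0=\frac{s\tau}{2s+1},\qquad \kappa_1=\frac\tau2,\qquad \kappa_2=\frac{s}{2s+1}\cdot\frac{4(1+\gamma)+(14\gamma-6)s}{4+\gamma+5\gamma s},\qquad \kappa=\min\{\kappa_1,\kappa_2\}.$$
A *learner* maps the sample to a rule $\hat f$. It may be randomized and may know $K,\alpha,\theta,\gamma,M$.

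**Theorem 1.1.** *Assume (2).*

*(i) There is a learner such that*
$$\sup_{\mathcal P^\circ}\mathbb P\{\operatorname{Reg}(\hat f)>(\log n)^{43}n^{-\kappa}\}\to0 .$$

*(ii) There is $c>0$ such that, for all large $n$, every learner satisfies*
$$\sup_{\mathcal P^\circ}\mathbb P\{\operatorname{Reg}(\hat f)\ge c(\log n)^{-3}n^{-\kappa}\}\ge\tfrac14 .$$

The learner in (i) uses exhaustive search. To discuss efficiency, we present a predictor $x$ by the coordinates of $L_K^{1/2}x$ in the eigenbasis of $L_K$. A learner is *efficient* if it evaluates $\hat f(x)$ in time polynomial in $n$ whenever all predictors are supported on the first $n$ coordinates. Algorithm (1) is efficient. Algorithms read polynomially many digits of each real input and may use polynomial advice. As is customary for the following problem, we describe reductions with real numbers and do not track rounding.

**Hypothesis CLWE** (continuous learning with errors). Let $\nu$ be uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$. Given $\nu$, consider independent samples $(g,z)$ with $g\sim N(0,I_k)$ and $z=\langle\nu,g\rangle+e \bmod 1$, where $e\sim N(0,k^{-2})$. No polynomial-time algorithm distinguishes these, with advantage $1/4$ for all large $k$, from samples in which $z$ is uniform and independent of $g$.

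Bruna, Regev, Song and Tang [4] showed that such a distinguisher yields efficient quantum algorithms approximating worst-case lattice problems within polynomial factors.

**Theorem 1.2.** *Assume (2).*

*(i) With $\lambda=n^{-2\alpha/(2s+1)}$, algorithm (1) satisfies $\operatorname{Reg}(\hat\eta)=O_P(n^{-\kappa_0})$ uniformly over $\mathcal P$.*

*(ii) Assume Hypothesis CLWE and let $\kappa'>\kappa_0$. No efficient learner satisfies $\inf_{\mathcal P^\circ}\mathbb P\{\operatorname{Reg}(\hat f)\le n^{-\kappa'}\}\ge1/2$ for all large $n$.*

Part (i) follows from known techniques and serves as the benchmark. By part (ii), under the hypothesis, $\kappa_0$ is the best efficient exponent both on $\mathcal P^\circ$ and on the whole class $\mathcal P$.

**Remark 1.** We always have $\kappa>\kappa_0$. Indeed $\kappa_1>\kappa_0$, and $\kappa_2>\kappa_0$ follows from
$$(14\gamma-6)(4+\gamma)-20\gamma(1+\gamma)=6(\gamma-1)(4-\gamma)>0.$$
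For $\gamma=2$, $\alpha=1$, $\theta=1/2$, the exponent of [9] is $1/2$, while $\kappa_0=2/3$ and $\kappa=17/24$. For $\gamma=2$ and $s\ge6$ we get $\kappa=\kappa_1=1$. The lower bound with exponent $\kappa_1$ already holds for two-dimensional predictors.

**Remark 2.** The main step is to show that a list of quasi-polynomial size approximates all rules that are near a pilot estimate and have few patients close to their boundary. This rests on a relative, small-scale version of the principle that typical projections are Gaussian, due to Sudakov [17] and Diaconis and Freedman [6]. Building a list from unlabeled data and then choosing with labels follows Balcan and Blum [2]. We choose by a median-of-means tournament, as in [14].

The lower bounds use hidden directions as in [8], and rejection sampling from learning with errors as in [4, 7, 18]. The reductions in [7, 18] concern Massart or agnostic label noise. Here the outcomes must follow a correctly specified linear model whose slope contains the secret. We generate them by a Gaussian decomposition similar to that used for hints in [11].

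## 2. Preliminaries

Write $\ell=\log n$, and let $n$ be large. Constants $c,C$ depend only on $\alpha,\theta,\gamma,M$, and all $o(1)$ and $O_P$ statements are uniform over the class. A quantity is *negligible* if it is at most $Ce^{-c\ell^2}$. The first proposition is the $L^4$ comparison argument of [1].

**Proposition 1.** *Under Assumptions 1 and 2, every rule $f$ and functional $\eta$ satisfy*
$$\rho_X\{f\ne f^*,\eta_0\neq0\}^{3/4}\le C\operatorname{Reg}(f)^{1-1/\tau},\qquad \operatorname{Reg}(\eta)\le C\|\eta-\eta_0\|_2^\tau .$$

*Proof.* The probability is at most $Mu^\gamma+\operatorname{Reg}(f)/(2u)$ for every $u>0$. Optimizing gives the first bound, since $1-1/\tau=3\gamma/(4+4\gamma)$. Where the signs of $\eta$ and $\eta_0$ differ, $|\eta_0|\le|\eta-\eta_0|$. Hölder's inequality therefore gives $\operatorname{Reg}(\eta)\le C\|\eta-\eta_0\|_4\operatorname{Reg}(\eta)^{1-1/\tau}$. ∎

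The next is a lower-tail bound of the kind proved in [12, 15].

**Proposition 2.** *Let $\zeta_1,\dots,\zeta_m$ be independent copies of a random element $\zeta$ of a separable Hilbert space with $\mathbb E\langle\zeta,v\rangle^4\le M\|v\|^4$ for all $v$. With probability at least $1-32(M\mathbb E\|\zeta\|^2/m)^{1/2}$,*
$$\frac1m\sum_i\langle\zeta_i,v\rangle^2\ge\mathbb E\langle\zeta,v\rangle^2-\frac12\|v\|^2\quad\text{for all }v.$$

*Proof.* For $\|v\|\le1$, replacing $z^2$ by $\min\{z^2,4M\}$ lowers the expectation by at most $1/4$. The truncated function is $4\sqrt M$-Lipschitz. By symmetrization and contraction, the supremum over the unit ball of its expectation minus its empirical mean has mean at most $8(M\mathbb E\|\zeta\|^2/m)^{1/2}$. Apply Markov's inequality at level $1/4$. ∎

**Proposition 3.** *Let Assumptions 2–4 hold. Compute $\hat\eta$ from $m$ observations with $\lambda=d^{-2\alpha}$, where $1\le d=o(m)$. Let $\eta^\circ$ be the same estimator with $a_iy_i$ replaced by $\eta_0(x_i)$. Then*
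$$\|\eta^\circ-\eta_0\|_2=O_P(d^{-s}),\qquad\|\hat\eta-\eta^\circ\|_2=O_P(\sqrt{d/m}).$$
*For each fixed bounded $g$, with constants independent of $g$,*
$$\int(\hat\eta-\eta_0)g\,d\rho_X=O_P\big((d^{-s}+m^{-1/2})\|g\|_{4/3}\big).$$

*Proof.* Put $Z=L_K^{1/2}X$, $z_i=L_K^{1/2}x_i$ and $T_{\mathbf x}=m^{-1}\sum z_i\otimes z_i$. Let $T^{(i)}$ be $T_{\mathbf x}$ with the $i$th term omitted. Apply Proposition 2 to $\zeta=(T_0+\lambda)^{-1/2}Z$ on each half of the sample. Since $\mathbb E\|\zeta\|^2\le Md$, on an event $\Omega$ of probability $1-o(1)$,
$$T_{\mathbf x}+\lambda\succeq T^{(i)}+\lambda\succeq(T_0+\lambda)/6\quad\text{for all }i.\tag{3}$$

Let $\Phi(f)=m^{-1}\sum(\langle f,z_i\rangle-\eta_0(x_i))^2+\lambda\|f\|^2$. Its minimizer $f^\circ$ represents $\eta^\circ$. The minimizer $f_\lambda$ of $\mathbb E\Phi$ satisfies
$$\mathbb E\Phi(f_\lambda)=\lambda\|(T_1+\lambda)^{-1/2}T_1^\theta g_0\|^2\le M^2\lambda^{2\theta}=M^2d^{-2s}.$$
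Also $\|(T_{\mathbf x}+\lambda)^{1/2}(f^\circ-f_\lambda)\|^2=\Phi(f_\lambda)-\Phi(f^\circ)\le \Phi(f_\lambda)$. Together with (3), this proves the first claim.

The functional $\hat\eta-\eta^\circ$ is represented by $(T_{\mathbf x}+\lambda)^{-1}m^{-1}\sum a_iW_iz_i$, where $W_i=\langle\mu_0,x_i\rangle+\epsilon_i$. Assumption 2 gives
$$\mathbb E\,W_i^2\langle z_i,f\rangle^2\le C\|T_0^{1/2}f\|^2.\tag{4}$$
On $\Omega$ we have $\|\hat\eta-\eta^\circ\|_2\le6\|m^{-1}\sum a_iW_i\zeta_i\|$. By (4) the right side has second moment at most $Cd/m$, which proves the second claim.

Finally put $\varphi=\mathbb E[g(X)Z]$. Hölder's inequality gives $\|(T_0+\lambda)^{-1/2}\varphi\|\le C\|g\|_{4/3}$. Averaging over the signs $a_i$ and using the Sherman–Morrison formula,
$$\mathbb E\,1_\Omega\Big(\int(\hat\eta-\eta^\circ)g\,d\rho_X\Big)^2\le\frac1{m^2}\sum_i\mathbb E\,1_\Omega W_i^2\langle z_i,(T^{(i)}+\lambda)^{-1}\varphi\rangle^2 .$$
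In the $i$th term, enlarge $\Omega$ to the event $T^{(i)}+\lambda\succeq(T_0+\lambda)/6$, which is independent of observation $i$. By (4), the right side is at most $C\|g\|_{4/3}^2/m$. Hölder's inequality and the first claim handle $\eta^\circ-\eta_0$. ∎

**Proof of Theorem 1.2(i).** Combine Propositions 1 and 3 with $m=n$ and $d=n^{1/(2s+1)}$. ∎

Let $\|\cdot\|_\Gamma$ be the norm of $L^2(\Gamma)$.

**Proposition 4.** *Let Assumptions 2 and 5 hold, and let $\|\eta_0\|_2>0$.*

*(a) We have $\rho_X\{\eta_0=0\}=0$. After rescaling $\Gamma$, every functional satisfies $\|v\|_\Gamma\le\|v\|_2\le C\|v\|_\Gamma$.*

*(b) Let $\Lambda$ be a continuous seminorm, $\sigma>0$, and $B$ a Borel set. Suppose $\Gamma\{\Lambda<1/\ell\}$ and $\Gamma(B^c)$ are negligible. Outside a set of negligible $\rho_X$-measure, every $x$ with $\Lambda(x)\le\sigma$ equals $ax^*$ for some $x^*\in B$ and $0<a\le\sigma\ell$.*

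*Proof.* (a) The sets $\{v=0\}$ and $\{v\ne0\}$ are cones. Thus $\|v\|_\Gamma=0$ implies $\|v\|_2=0$, and $\|v\|_\Gamma>0$ implies $\rho_X\{v=0\}=0$.

Let $\|v\|_\Gamma=\|v'\|_\Gamma=1$. The cone $\{|v|\ge R|v'|\}$ has $\Gamma$-measure at most $2R^{-1/2}$, hence $\rho_X$-measure at most $1/(4M)$ for a constant $R$. The Paley–Zygmund inequality gives $\rho_X\{|v|\ge\|v\|_2/2\}\ge1/(2M)$. Hence $\|v'\|_2\ge c\|v\|_2$. This proves (a), because rescaling does not change the measure of a cone.

(b) Take a compact subset of $B\cap\{\Lambda\ge1/\ell\}$ whose complement has negligible $\Gamma$-measure. Apply Assumption 5 to the complement of the cone it generates. If $x=ax^*$ with $x^*$ in the compact set, then $a/\ell\le\Lambda(x)$. ∎

## 3. Error analysis

We first show that every very large family of separated functionals contains a subfamily whose signs can disagree only if its values are often small.

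**Proposition 5.** *Let $0<u\le R\le nu$. Let $U$ be a finite set of functionals in a $\|\cdot\|_\Gamma$-ball of radius $R$, with mutual distances greater than $u/\ell$ and $\log|U|>\ell^{15}$. Then there are $U'\subset U$ with $|U'|\ge2$, a functional $\eta_c$, and a Borel set $B$ with $\Gamma(B^c)$ negligible, such that for all $x\in B$,*
$$\pi\{\eta:\operatorname{sign}\eta(x)\ne\operatorname{sign}\eta_c(x)\}\le\frac{9\ell R}{u}\,\pi\{\eta:|\eta(x)|\le u\}+2e^{-\ell^2/4}.\tag{5}$$
*Here $\pi$ is the uniform distribution on $U'$.*

*Proof.* **Step 1.** A nearly orthogonal subfamily. Work in the Euclidean space spanned by $U$ in $L^2(\Gamma)$. Put $a=8\ell^{13}$, $\varrho=\ell^{-5}$ and $r_0=u/(4\ell)$. Among closed balls of radius $r\ge r_0$, choose one that maximizes $r^{-a}$ times the number of its points in $U$. Call its center $\eta_c$, its radius $r$, and this set of points $U'$.

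The maximum exceeds $r_0^{-a}$, because $|U|>(R/r_0)^a$. A ball of radius at most $2r_0$ contains at most one point of $U$. Therefore $|U'|\ge2$ and $2r_0<r\le R$. By maximality, every ball of radius $br$ with $b\ge1/2$ has $\pi$-measure at most $b^a$.

For a unit vector $v$, the cap $\{\eta\in U':\langle\eta-\eta_c,v\rangle_\Gamma\ge\varrho r/2\}$ lies in a ball of radius $r(1-\varrho^2/4)^{1/2}$. Its $\pi$-measure is thus at most $e^{-\ell^3}$. Write the elements of $U'$ as $\eta_c+r_jv_j$ with $r_j\ge0$ and $\|v_j\|_\Gamma=1$. A fraction at most $2^{-a}$ have $r_j\le r/2$. Consequently
$$(\pi\times\pi)\{|\langle v_i,v_j\rangle_\Gamma|>\varrho\}\le3e^{-\ell^3}.\tag{6}$$

**Step 2.** Counts in short intervals. Partition the line into the intervals $[mu,(m+1)u)$, $m\in\mathbb Z$. For such an interval $I$, put
$$\phi_j(z)=1\{r_jz\in I,\ |z|\le\ell\},\qquad F_I(x)=\frac1{|U'|}\sum_j\phi_j(v_j(x)),\qquad m_I=\int F_I\,d\Gamma .$$
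Let $\phi_{jk}$ be the coefficients of $\phi_j$ in the orthonormal Hermite polynomials $H_k$. The degree-$k$ part $F^{(k)}$ of $F_I$ satisfies
$$\|F^{(k)}\|_\Gamma^2=|U'|^{-2}\sum_{i,j}\phi_{ik}\phi_{jk}\langle v_i,v_j\rangle_\Gamma^k.$$
The formula $\sqrt{k!}\,H_k(z)=\mathbb E(z+\mathrm iN)^k$, with $N$ standard normal, gives $|H_k(z)|\le(|z|+\sqrt k)^k$. Hence $|\phi_{jk}|\le(2\ell)^k\phi_{j0}$ for $k\le\ell^2$. Also $\sum_k|\phi_{ik}\phi_{jk}|\le1$. By (6),
$$\|F^{(k)}\|_\Gamma^2\le(4\ell^{-3})^km_I^2+3e^{-\ell^3}\quad(1\le k\le\ell^2),\qquad\sum_{k>\ell^2}\|F^{(k)}\|_\Gamma^2\le\varrho^{\ell^2}+3e^{-\ell^3}.$$

Gaussian hypercontractivity [10] states that $\|F^{(k)}\|_{L^q(\Gamma)}\le(q-1)^{k/2}\|F^{(k)}\|_\Gamma$ for $q\ge2$. With $q=\ell^2$, the $L^q(\Gamma)$ norm of $\sum_{1\le k\le\ell^2}F^{(k)}$ is at most
$$\sum_{1\le k\le\ell^2}\big((2\ell^{-1/2})^km_I+2\ell^ke^{-\ell^3/2}\big)=o(m_I+e^{-\ell^2}).$$
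Apply Markov's inequality with exponent $q$ to this sum, and Chebyshev's inequality to the higher degrees. Outside a set of $\Gamma$-measure $2e^{-\ell^2}$,
$$|F_I-m_I|\le m_I/2+e^{-\ell^2}.\tag{7}$$

At most $3\ell R/u\le3\ell n$ intervals have $F_I\not\equiv0$. Let $B$ be the set where (7) holds for all $I$ and the fraction of $j$ with $|v_j(x)|>\ell$ is at most $e^{-\ell^2/4}$. A union bound and Markov's inequality show that $\Gamma(B^c)$ is negligible.

**Step 3.** Sign changes. Fix $x\in B$ and let $I$ contain $-\eta_c(x)$. If the $j$th functional disagrees in sign with $\eta_c$ at $x$, then $r_jv_j(x)$ lies in $I$ or in an interval $I'$ beyond it, away from the origin. The numbers $m_I$ are the masses of a mixture of symmetrically truncated centered normal laws, so $m_{I'}\le m_I$. By (7),
$$F_{I'}(x)\le3F_I(x)+4e^{-\ell^2}.$$
Moreover $F_I(x)\le\pi\{|\eta(x)|\le u\}$. Summing over the intervals and adding the truncated indices gives (5). ∎

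We now fix the scales of the problem. Put $D=n^{1/(2s+1)}$ and $\delta=D^{-s}=\sqrt{D/n}$, and define $d,t,\sigma,h,p$ by
$$t^\gamma=d/n,\qquad t=\sigma d^{-s},\qquad h=\sigma\delta,\qquad p=\sigma^{-4}=ht^{\gamma-1}.\tag{8}$$
Here $\delta$ is the prediction error and $p$ is the proportion of patients whose predictor can be $\sigma$ times its usual size. The number $t$ is the narrowest gap around the decision boundary that can be located for those patients.

Solving (8) gives $t=\delta^{(10s+4)/(4+\gamma+5\gamma s)}$. Since $\gamma<4$, the ratios $n/d$, $d/D$ and $h/t=(d/D)^s=p/t^\gamma$ are positive powers of $n$, and so is $\sigma$. Furthermore,
$$ph=\delta p^{3/4}=\delta^{8/5}t^{3(\gamma-1)/5}=n^{-\kappa_2},\qquad d^{-s\tau}=t^{1+\gamma}(h/t)^{\tau/4}\le t^{1+\gamma}(h/t)^2=n^{-\kappa_2}.\tag{9}$$

The learner splits the sample into four parts of size $\lfloor n/4\rfloor$. It returns a constant rule if any step is undefined.

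1. From part 1, compute the estimator $\bar\eta$ of (1) with $\lambda=D^{-2\alpha}$. Let $S$ be spanned by $\bar\eta$ and the functionals $\langle L_Kx_i,\cdot\rangle$, $i\le\lceil d\ell\rceil$. Put $k=\dim S$.

2. Let $\|v\|_*$ be the root mean square of $v$ over part 2, and put $\Lambda(x)=k^{-1/2}\sup\{|v(x)|:v\in S,\|v\|_*\le1\}$. Let $G=\{\Lambda\le\sigma\}$ if $k\ge\ell^3$, and $G=\emptyset$ otherwise.

3. With $\hat\rho$ the empirical law of the predictors in part 3, put
$$V=\{\eta\in S:\|\eta-\bar\eta\|_*\le\ell^2\delta,\ \hat\rho(G\cap\{|\eta|\le t\})\le\ell^{13}t^\gamma\}.$$
Let $\mathcal F$ be a maximal subset of $V$ whose distinct elements satisfy $\hat\rho\{\operatorname{sign}\eta\ne\operatorname{sign}\eta'\}>\ell^{18}p$.

4. Divide part 4 into $\lceil\ell^{16}\rceil$ equal blocks. On the first half of each block, compute the estimator $\tilde\eta$ of (1) with $\lambda=d^{-2\alpha}$. Average $\tilde\eta\cdot(\operatorname{sign}\eta'-\operatorname{sign}\eta)$ over the second half, and let $\hat\Delta(\eta,\eta')$ be the median of these averages over the blocks. Return the sign of an $\eta\in\mathcal F$ minimizing $\max_{\eta'\in\mathcal F}\hat\Delta(\eta,\eta')$.

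If $\|\eta_0\|_2=0$, every rule has regret zero. We assume otherwise and normalize $\Gamma$ as in Proposition 4.

**Proposition 6.** *For models in $\mathcal P^\circ$, with probability $1-o(1)$ the following hold: $\log|\mathcal F|\le\ell^{15}$, every $\eta\in\mathcal F$ has $\|\eta-\eta_0\|_2\le3\ell^2\delta$, and some $\eta_1\in\mathcal F$ has $\operatorname{Reg}(\eta_1)\le\ell^{16}n^{-\kappa_2}$.*

*Proof.* **Step 1.** Events of probability $1-o(1)$. By Proposition 3, $\|\bar\eta-\eta_0\|_2\le\ell\delta$. The noiseless estimator based on the first $\lceil d\ell\rceil$ predictors gives $\eta_S\in S$ with $\|\eta_S-\eta_0\|_2\le\ell d^{-s}$.

The vectors $L_K^{1/2}x_i$ are almost surely orthogonal to $\ker T_0$, so $\|\cdot\|_2$ is a norm on $S$. Let $\zeta(x)$ list the values at $x$ of an orthonormal basis of $S$. Proposition 2 gives $\|v\|_*^2\ge\|v\|_2^2/2$ on $S$. Hence $V$ lies within $2\ell^2\delta$ of $\bar\eta$ in both $\|\cdot\|_2$ and $\|\cdot\|_\Gamma$, which proves the second assertion. By Markov's inequality, $\|\eta_S-\bar\eta\|_*\le\ell^2\delta$, and the empirical Gram matrix of the basis has trace at most $k\ell$.

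The sets $G\cap\{|\eta|\le t\}$ and $\{\operatorname{sign}\eta\ne\operatorname{sign}\eta'\}$, for $\eta,\eta'\in S$, form a class of VC dimension $O(k)$. The relative deviation inequalities [3, Theorem 5.1] bound each of $\rho_X(B)$ and $\hat\rho(B)$ by twice the other plus $O(k\ell/n)$, uniformly over such a class with probability $1-1/n$. Thus
$$\rho_X(B)\le2\hat\rho(B)+C\ell^2t^\gamma,\qquad\hat\rho(B)\le2\rho_X(B)+C\ell^2t^\gamma.\tag{10}$$

**Step 2.** The set $G$. Suppose $k\ge\ell^3$. Since $\Lambda^2\le2|\zeta|^2/k$ and $\mathbb E|\zeta|^4\le Mk^2$, we have $\rho_X(G^c)\le4Mp$.

The trace bound gives a subspace of dimension at least $k/2$ on which $\|v\|_*^2\le2\ell\|v\|_2^2\le C\ell\|v\|_\Gamma^2$. Under $\Gamma$, the variable $C\ell k\Lambda^2$ therefore dominates a chi-square variable with at least $k/2$ degrees of freedom. So $\Gamma\{\Lambda<1/\ell\}$ is negligible. Proposition 4(b), with $B=\{|v|\le\ell\|v\|_\Gamma\}$, shows for each functional $v$ that
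$$|v|\le\sigma\ell^2\|v\|_\Gamma\quad\text{on }G,\text{ outside a negligible set}.\tag{11}$$
Taking $v=\eta_S-\eta_0$ and using Assumption 1 gives $\rho_X(G\cap\{|\eta_S|\le t\})\le C(\ell^3t)^\gamma$. By (10), $\eta_S\in V$. This also holds when $G=\emptyset$.

**Step 3.** A good element. By maximality and (10), some $\eta_1\in\mathcal F$ disagrees in sign with $\eta_S$ on a set of $\rho_X$-measure at most $3\ell^{18}p$. Hölder's inequality, Proposition 1 and (9) give
$$\operatorname{Reg}(\eta_1)\le\operatorname{Reg}(\eta_S)+2\|\eta_1-\eta_0\|_4(3\ell^{18}p)^{3/4}\le\ell^{16}n^{-\kappa_2}.$$

**Step 4.** The size of the list. If $k<\ell^3$, Sauer's lemma gives $|\mathcal F|\le n^{k+1}$, which suffices. Let $k\ge\ell^3$. By (10), distinct $\eta,\eta'\in\mathcal F$ satisfy
$$\rho_X(G\cap\{|\eta|\le t\})\le3\ell^{13}t^\gamma,\qquad\rho_X\{\operatorname{sign}\eta\ne\operatorname{sign}\eta'\}\ge\ell^{18}p/3.\tag{12}$$
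Put $u=t/(\sigma\ell)$ and $R=2\ell^2\delta$, so that $1\le R/u=2\ell^3p/t^\gamma\le n$. If $\|\eta-\eta'\|_\Gamma\le u/\ell$, then (11) bounds the disagreement by $4Mp+3\ell^{13}t^\gamma$ plus a negligible term, contradicting (12). So the mutual distances exceed $u/\ell$.

Suppose $\log|\mathcal F|>\ell^{15}$, and apply Proposition 5 to $\mathcal F$. By Proposition 4(b), all $x\in G$ outside a negligible set have the form $ax^*$ with $x^*\in B$ and $0<a\le\sigma\ell$. Signs at $x$ and $x^*$ agree, and $|\eta(x^*)|\le u$ implies $|\eta(x)|\le t$. Integrating (5) therefore gives
$$\int\rho_X\{\operatorname{sign}\eta\ne\operatorname{sign}\eta_c\}\,d\pi(\eta)\le5Mp+\frac{9\ell R}{u}\,3\ell^{13}t^\gamma\le55\ell^{17}p .$$
Two distinct elements of $U'$ then disagree on a set of measure at most $110\ell^{17}p$. This contradicts (12). ∎

**Proof of Theorem 1.1(i).** Condition on parts 1–3 and assume the conclusions of Proposition 6. Fix $\eta,\eta'\in\mathcal F$, and put $g=\operatorname{sign}\eta'-\operatorname{sign}\eta$ and $q=\rho_X\{g\ne0\}$. Then $\int\eta_0g\,d\rho_X=\operatorname{Reg}(\eta)-\operatorname{Reg}(\eta')$. Where $g\ne0$, one of the two signs is wrong, so $\|\eta_0g\|_4\le C\ell^2\delta$.

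A half block has size $m\asymp n/\ell^{16}$. Proposition 3 gives
$$\int(\tilde\eta-\eta_0)g\,d\rho_X=O_P\big((d^{-s}+m^{-1/2})q^{3/4}\big),\qquad\|\tilde\eta g\|_2\le q^{1/4}\|\tilde\eta g\|_4=O_P(q^{1/4}\ell^8t^{\gamma/2}).$$
Averaging over the second half adds an error $O_P(m^{-1/2}\|\tilde\eta g\|_2)$. So with probability at least $0.9$, a block estimates $\int\eta_0g\,d\rho_X$ within
$$\omega(q+t^\gamma)^{3/4},\qquad\omega=\ell^{17}(d^{-s}+n^{-1/2}).$$
By Hoeffding's inequality, the medians satisfy this bound for all pairs at once, except with probability $\exp(2\ell^{15}-c\ell^{16})$.

Propositions 1 and 4(a) give $q^{3/4}\le C(\operatorname{Reg}(\eta)+\operatorname{Reg}(\eta'))^{1-1/\tau}$. Young's inequality then yields
$$|\hat\Delta(\eta,\eta')-\operatorname{Reg}(\eta)+\operatorname{Reg}(\eta')|\le\tfrac14(\operatorname{Reg}(\eta)+\operatorname{Reg}(\eta'))+r,\qquad r=C\omega^\tau+\omega t^{3\gamma/4}.$$
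Since $\tau<5/2$, $\omega\le2\ell^{17}\delta$ and $t^\gamma\le p$, (9) gives $r\le C\ell^{42.5}n^{-\kappa}$. The selected functional $\eta_2$ satisfies
$$\tfrac34\operatorname{Reg}(\eta_2)-\tfrac54\operatorname{Reg}(\eta_1)-r\le\hat\Delta(\eta_2,\eta_1)\le\max_{\eta'}\hat\Delta(\eta_1,\eta')\le\tfrac54\operatorname{Reg}(\eta_1)+r .$$
Hence $\operatorname{Reg}(\eta_2)\le4\operatorname{Reg}(\eta_1)+3r\le\ell^{43}n^{-\kappa}$. ∎

## 4. Lower bounds

Both lower bounds use one construction. Let $(\lambda_j,\phi_j)_{j\ge0}$ be the eigenpairs of $L_K$ with $\lambda_j>0$. To a random vector $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^J$ and a vector $b\in\mathbb R^J$, with the convention $b_0=1$, associate
$$X=\sum_{j=0}^J(j+1)^{-\alpha}\lambda_j^{-1/2}\xi_j\phi_j,\qquad\beta_0=\sum_{j=0}^J(j+1)^\alpha\lambda_j^{1/2}b_j\phi_j .$$
The contrast is $\eta_b=\xi_0+\langle b,\xi'\rangle$. Take $\mu_0=0$ and $\epsilon\sim N(0,1)$.

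For the next proposition, let $\delta,\sigma,t,p$ be any positive numbers with
$$\delta\le\tfrac18,\qquad t\le1\le\sigma,\qquad p\le\min\{\sigma^{-4},ht^{\gamma-1}\},\quad\text{where }h=\sigma\delta.\tag{13}$$
Let $Q_0$ be the standard Gaussian law conditioned on $|\xi_0|\ge1$. Let $Q_1=N(0,h^2)\otimes N(0,\sigma^2I_J)$.

**Proposition 7.** *Suppose that $|b|\le\delta$ and that $b$ is a sum of at most two vectors, each supported on some initial $J'$ coordinates and of norm at most $C(J')^{-s}$. Let $w$ be an even probability density with respect to $Q_1$ such that $w\le C\min\{1,(\eta_b/t)^4\}$. If $\xi$ has law*
$$(1-p)\,Q_0(\,\cdot\mid|\eta_b|\ge\tfrac12)+p\,wQ_1,\tag{14}$$
*then the model belongs to $\mathcal P^\circ$, provided $M_0$ is large enough.*

*Proof.* The law is symmetric, and (13) gives $p\le\delta^{4/5}\le1/2$. For $u<1/2$,
$$\mathbb P\{|\eta_b|\le u\}\le Cp(u/h)\min\{1,(u/t)^4\}\le Cu^\gamma.$$
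This gives Assumption 1.

The first component has bounded density with respect to the standard Gaussian law $\Gamma$, and $p\sigma^4\le1$. Thus $\mathbb E\langle v,\xi\rangle^2\ge c|v|^2$ and $\mathbb E\langle v,\xi\rangle^4\le C|v|^4$, which gives Assumption 2. It also gives $T_0\preceq C\operatorname{diag}((j+1)^{-2\alpha})$, and hence Assumption 4.

For $\beta\in H_K$, polar decomposition gives $L_C^{1/2}\beta=T_1^{1/2}g$ with $\|g\|\le\|\beta\|_K$. By Hölder's inequality,
$$\|T_1^{1/2-\theta}g\|\le\|L_C^{1/2}\beta\|^{1-2\theta}\|\beta\|_K^{2\theta}.$$
For a coefficient vector $v$ supported on the first $J'$ coordinates, this is at most $C|v|(J')^s$. Applying it to the zeroth coordinate and to each part of $b$ gives Assumption 3.

Finally, a cone $B$ has the same measure under $Q_1$ as under $N(0,\delta^2)\otimes N(0,I_J)$. So $pQ_1(B)\le p\min\{1,\Gamma(B)/\delta\}\le\Gamma(B)^{1/2}$, which gives Assumption 5. ∎

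Constants in this section do not depend on $M$. The conditioning in (14) removes $Q_0$-mass at most $2e^{-1/(8\delta^2)}$. Since $\delta$ will be a negative power of $n$, omitting it changes the law of the sample by $o(1)$ in total variation. We omit it whenever we analyze or simulate the sample.

**Proof of Theorem 1.1(ii).** **Step 1.** The exponent $\kappa_1$. Take $J=1$, $\delta=n^{-1/2}$, $t=h=\delta^{4/(4+\gamma)}$, $\sigma=h/\delta$ and $p=h^\gamma$. Then (13) holds and $ph=n^{-\kappa_1}$.

Let $b_\pm=\pm c_1\delta$. For both models, let $w$ be the normalized indicator of $\{|\eta_{b_+}|\ge h,\ |\eta_{b_-}|\ge h\}$. In the coordinates $(\xi_0/h,\xi_1/\sigma)$ this set does not depend on $n$, and the two signs differ on a part of it of positive measure. So for every rule, the two regrets sum to at least $cph$.

The Kullback–Leibler divergence between the two samples is at most $Cc_1^2$. For small $c_1$, Le Cam's two-point bound shows that one model gives regret at least $cph/2$ with probability at least $1/4$.

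**Step 2.** The family for $\kappa_2$. Return to the parameters (8), and use Proposition 7 with $t_1=t/\ell$ and $p_1=p/\ell^3$ in place of $t$ and $p$. Choose sets $\mathcal B_1\subset\mathbb R^{\lceil D\rceil}$ and $\mathcal B_2\subset\mathbb R^{\lceil d\rceil}$ of unit vectors whose pairwise inner products lie in $[-1/2,1/2]$. Random choice gives such sets with $\log|\mathcal B_1|\ge cD$ and $\log|\mathcal B_2|\ge cd$. Let
$$b=(c_1\delta v_1,\ d^{-s}v_2),$$
where $v_1,v_2$ are independent and uniform on these sets. The first block produces the regret, and the second hides the gap around the boundary.

Define $\psi$ by
$$1-\psi(z)=\frac23\int_1^2(1-\cos\omega z)^2\,d\omega,\quad\text{that is,}\quad\psi(z)=\int_1^2\Big(\frac43\cos\omega z-\frac13\cos2\omega z\Big)d\omega .$$
Then $0\le1-\psi(z)\le C\min\{1,z^4\}$ and $|\psi(z)|\le C/(1+|z|)$. All frequencies of $\psi$ have modulus at least one. Put $\psi_b=\psi(\eta_b/t_1)$ and $w_b=(1-\psi_b)/(1-\int\psi_b\,dQ_1)$. The Gaussian characteristic function gives $|\int\psi_b\,dQ_1|\le2e^{-\ell^2/2}$, so Proposition 7 applies.

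**Step 3.** Information about $v_1$. Suppose $b$ and $b'$ have different second blocks and $|\omega|,|\omega'|\ge1$. Under $Q_1$, the variance of $\omega\eta_b+\omega'\eta_{b'}$ is at least $\sigma^2d^{-2s}|\omega v_2+\omega'v_2'|^2\ge t^2$. Consequently
$$\Big|\int(w_b-1)(w_{b'}-1)\,dQ_1\Big|\le Ce^{-\ell^2/2}.$$
Since $\psi$ is square integrable, we also have $\int(w_b-1)^2\,dQ_1\le Ct_1/h$.

Reveal the mixture component of each predictor, and use the law with $w=1$ as reference. The single-predictor likelihood ratios then have inner products $1+p_1\int(w_b-1)(w_{b'}-1)\,dQ_1$. Note that $np_1t_1/h=d/\ell^4$. For fixed $v_1$, the likelihood ratio of the $n$ predictors, averaged over $v_2$, thus has second moment at most
$$|\mathcal B_2|^{-1}\exp(Cd/\ell^4)+\exp(Cne^{-\ell^2/2})\le2 .$$
The mutual information between $v_1$ and the predictors is therefore at most $\log2$. Given the predictors, the treatments and outcomes add at most
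$$\tfrac n2\,\mathbb E\langle b,\xi'\rangle^2\le(Cc_1^2+o(1))D.$$
For small $c_1$, Fano's inequality shows that every estimator of $v_1$ errs with probability at least $1/2$.

**Step 4.** Small regret identifies $v_1$. Under $Q_1$, the disagreement of $\operatorname{sign}\eta_b$ and $\operatorname{sign}\eta_{b'}$ is proportional to the angle between $(1,b/\delta)$ and $(1,b'/\delta)$. When the first blocks differ, it is at least $5c_2$ for some constant $c_2>0$.

We have $Q_1\{|\eta_b|\le c_2h\}\le c_2$, and $w_b\ge1/2$ outside this set. Hence
$$Q_1\{f\ne\operatorname{sign}\eta_b\}\le c_2+\operatorname{Reg}(f)/(c_2p_1h).$$
If $\operatorname{Reg}(\hat f)\le c_2^2p_1h$, the member of the family nearest to $\hat f$ in $Q_1$-disagreement has the correct $v_1$. Since $p_1h=\ell^{-3}n^{-\kappa_2}$, Steps 1 and 3 complete the proof. ∎

**Proof of Theorem 1.2(ii).** We turn such a learner into a distinguisher for Hypothesis CLWE. The distinguisher rejects if a step is undefined or exceeds a polynomial time limit.

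**Step 1.** The models. Given $k$, let $n=k^N$ for a fixed integer $N\ge\max\{2s+1,10/(\kappa'-\kappa_0)\}$. Keep $D=n^{1/(2s+1)}$ and $\delta=D^{-s}$, and put
$$J=\lceil D\rceil,\qquad h=\delta^{4/(4+\gamma)},\qquad\sigma=h/\delta,\qquad t=h/k,\qquad p=h^\gamma/k^3 .$$
Then (13) holds, $J\ge k$, and $pt=n^{-\kappa_0}k^{-4}$.

Let $\mathcal I=[\frac14,\frac34]+\mathbb Z$. Let $w_b(\xi)$ be proportional to $\mathbb P_e\{\eta_b(\xi)/t+e\in\mathcal I,\ |e|\le1/8\}$, with $e\sim N(0,k^{-2})$. Under $Q_1$, $\eta_b/t$ is normal with variance at least $k^2$, so the normalizing constant tends to $1/2$. Thus $w_b$ is even, is at most $3$, and vanishes where $|\eta_b|<t/8$. Proposition 7 applies whenever $|b|\le\delta$.

**Step 2.** Simulating predictors. Draw a uniformly random $J\times k$ matrix $O$ with orthonormal columns. The unknown vector $b'=(\delta/k)O\nu$ is uniform on the sphere of radius $\delta/\sqrt k$. For a small constant $c_3$, independently draw
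$$u\sim N\Big(0,\Big(\frac{c_3}n-\frac{\delta^2}{kJ}\Big)I_J\Big),\qquad v\sim N\Big(0,\frac{c_3}nI_J\Big),$$
and set $b=b'+u+v$. The distinguisher knows $O,u,v$.

From a sample $(g,z)$, form $\xi'=\sigma(Og+(I-OO^T)g')$ with a fresh $g'\sim N(0,I_J)$, and draw $\xi_0\sim N(0,h^2)$. Keep $\xi$ if
$$z+(\xi_0+\langle u+v,\xi'\rangle)/t\in\mathcal I .$$
Modulo one, the left side equals $\eta_b(\xi)/t+e$. Given $(\nu,O,u,v)$, the kept vectors therefore have a law depending only on $b$, within $Ce^{-ck^2}$ of $w_bQ_1$ in total variation. Mix them with draws from $Q_0$, with weights $p$ and $1-p$, to obtain $n$ predictors.

**Step 3.** Simulating outcomes. Let $\Xi$ be the matrix with rows $\xi_i'$. By the standard net argument, a matrix with $m$ independent centered rows in $\mathbb R^J$ of bounded sub-Gaussian norm has squared operator norm at most $C(m+J)$, with probability $1-2e^{-J}$. Apply this to each mixture component. With probability $1-o(1)$,
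$$\|\Xi\|^2\le Cn+C\sigma^2(np+J)\le C'n,$$
because $\sigma^2p\le1$ and $\sigma^2D=h^2n\le n$. Choose $c_3\le\min\{1/(2C'),1/8\}$. Draw uniform treatments and define the outcomes by
$$(a_iy_i)_{i\le n}=(\xi_{i0})_{i\le n}+2\Xi v+N\big(0,\ I_n-(2c_3/n)\Xi\Xi^T\big).\tag{15}$$

We claim that $b'+u$ is within $Ck^{-1/2}$ of $N(0,(c_3/n)I_J)$ in total variation. The latter is the law of $b''+u$ with $b''\sim N(0,\delta^2(kJ)^{-1}I_J)$. Both laws are rotation invariant, so it suffices to compare the norms. These are distributed as the norms of $u+|b'|e_1$ and $u+|b''|e_1$, where $e_1$ is a fixed unit vector. The total variation distance between these two vectors is at most
$$C\sqrt n\;\mathbb E\big||b''|-\delta/\sqrt k\big|\le Ck^{-1/2},$$
which proves the claim.

The joint law of $b$ and the simulated sample is determined by that of $(b'+u,v)$. Replace $b'+u$ by its Gaussian approximation. Then $2v-b=v-(b'+u)$ has law $N(0,(2c_3/n)I_J)$ and is independent of $b$ and the predictors. Given $b$ and the predictors, (15) is then normal with mean $(\eta_b(\xi_i))_i$ and covariance $I_n$, exactly as in the model. Also $|b|\le\delta$ with probability $1-o(1)$.

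Hence, with probability at least $1/2-o(1)$, we have $|b|\le\delta$ and the learner returns a rule $\hat f$ with regret at most $n^{-\kappa'}$ in model $b$.

**Step 4.** Recovering the secret. On that event, since $|\eta_b|\ge t/8$ under $w_bQ_1$,
$$(w_bQ_1)\{\hat f\ne\operatorname{sign}\eta_b\}\le4n^{-\kappa'}/(pt)\le4k^{-6}.$$
Put $\bar\xi=(\xi_0/h,\xi'/\sigma)$, which is standard Gaussian under $Q_1$. The density $w_b\le3$ depends only on $\eta_b=h\langle(1,b/\delta),\bar\xi\rangle$. Therefore
$$\int\bar\xi\,\operatorname{sign}(\eta_b)\,w_b\,dQ_1=a\,(1,b/\delta)\quad\text{with }a\ge c.$$
By the Cauchy–Schwarz inequality in each direction, replacing $\operatorname{sign}\eta_b$ by $\hat f$ changes this vector by at most $Ck^{-3}$.

Average $\bar\xi\hat f$ over $nk^7$ new kept vectors. The sampling error is at most $k^{-3}$ with probability $1-o(1)$. Dividing by the zeroth coordinate gives $\hat b$ with $|\hat b-b|\le C\delta k^{-3}$. Then $\hat\nu=(k/\delta)O^T(\hat b-u-v)$ satisfies $|\hat\nu-\nu|\le Ck^{-2}$.

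Take one more sample $(g,z)$, and accept if $z-\langle\hat\nu,g\rangle$ is within $1/10$ of an integer. For CLWE samples, the acceptance probability is at least $1/2-o(1)$. For uniform $z$, it is at most $1/5$. This contradicts the hypothesis. ∎

## 5. Discussions

In the range (2), the exponent of [9] improves to $\kappa_0$ without changing the algorithm, and under Hypothesis CLWE no efficient learner goes further. Under Assumption 5, an unrestricted learner reaches the larger exponent $\kappa$, and no learner exceeds it. The gain comes from the predictors themselves, since a margin exponent above one makes them scarce near the optimal boundary.

The lower bounds hold on all of $\mathcal P$, but we have not determined the unrestricted minimax exponent of that class. Assumption 5 cannot simply be removed from Theorem 1.1(i). To see this, replace $wQ_1$ in (14) by the uniform law on the points $(0,\pm\sigma e_j)$, $j\le\lceil D\rceil$. Take
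$$b_j=\pm c_1n^{-1/2},\qquad h=\sigma n^{-1/2},\qquad p=D\sigma^{-4}=h^\gamma.$$
These points have $|\eta_b|=c_1h$ and contribute at most $|v|^4$ to $\mathbb E\langle v,\xi\rangle^4$, so Assumptions 1–4 hold as in Proposition 7. The sample carries information at most $Cc_1^2D$ about $b$. Fano's inequality on a Hamming packing then gives regret at least $cph=cn^{-\kappa_1}D^{\tau/4}$ with probability at least $1/4$. This is polynomially larger than $n^{-\kappa}$ whenever $\kappa=\kappa_1$.

Two further questions remain. We have not optimized the logarithmic factors, and our learner uses $\alpha,\theta,\gamma$, so adaptation to these parameters is open.

## References

[1] J.-Y. Audibert and A. B. Tsybakov, Fast learning rates for plug-in classifiers, *Annals of Statistics*, 35 (2007), 608–633.

[2] M.-F. Balcan and A. Blum, A discriminative model for semi-supervised learning, *Journal of the ACM*, 57 (2010), Article 19.

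[3] S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, *ESAIM: Probability and Statistics*, 9 (2005), 323–375.

[4] J. Bruna, O. Regev, M. J. Song and Y. Tang, Continuous LWE, *Proceedings of STOC*, 2021; arXiv:2005.09595.

[5] T. T. Cai and M. Yuan, Minimax and adaptive prediction for functional linear regression, *Journal of the American Statistical Association*, 107 (2012), 1201–1216.

[6] P. Diaconis and D. Freedman, Asymptotics of graphical projection pursuit, *Annals of Statistics*, 12 (1984), 793–815.

[7] I. Diakonikolas, D. M. Kane, P. Manurangsi and L. Ren, Cryptographic hardness of learning halfspaces with Massart noise, arXiv:2207.14266.

[8] I. Diakonikolas, D. M. Kane and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, *Proceedings of FOCS*, 2017.

[9] J. Fan, F. Lv and L. Shi, An RKHS approach to estimate individualized treatment rules based on functional predictors, *Mathematical Foundations of Computing*, 2 (2019), 169–181.

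[10] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[11] D. Kim, D. Lee, J. Seo and Y. Song, Toward practical lattice-based proof of knowledge from Hint-MLWE, *Proceedings of CRYPTO*, 2023.

[12] V. Koltchinskii and S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, *International Mathematics Research Notices*, 2015, 12991–13008.

[13] J. Liu and L. Shi, Statistical optimality of divide and conquer kernel-based functional linear regression, arXiv:2211.10968.

[14] G. Lugosi and S. Mendelson, Risk minimization by median-of-means tournaments, *Journal of the European Mathematical Society*, 22 (2020), 925–965.

[15] R. I. Oliveira, The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties, arXiv:1312.2903.

[16] Z. Qi and Y. Liu, D-learning to estimate optimal individual treatment rules, *Electronic Journal of Statistics*, 12 (2018), 3601–3638.

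[17] V. N. Sudakov, Typical distributions of linear functionals in finite-dimensional spaces of high dimension, *Doklady Akademii Nauk SSSR*, 243 (1978), 1402–1405.

[18] S. Tiegel, Hardness of agnostically learning halfspaces from worst-case lattice problems, arXiv:2207.14030.
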